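# Reward-Free Regularity of Distributional Hamilton-Jacobi-Bellman Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

In continuous-time reinforcement learning, the return distributions of a policy solve a degenerate PDE, the distributional HJB equation, in which the reward function is a coefficient. Rewards are chosen by a designer and may be discontinuous, sparse or enormous. We ask how irregular this choice can make the return distributions. For a nondegenerate diffusion on a torus and any nonconstant bounded measurable reward, we first show that the Fisher information of the return about the state, weighted by the diffusion matrix, averages to exactly $2\log(1/\gamma)$. We then show that shifting the stationary return by $h$ changes its law, in total variation, by at most a constant times the square root of the probability that two rollouts earn returns within $h$ of each other. The constant does not depend on the reward, and the exponent is optimal. From these results we obtain asymptotically minimax state features and total variation guarantees for quantile representations. Finally, we show that quantile accuracy implies total variation accuracy, uniformly over rewards, if and only if the state space is one-dimensional.

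## 1. Introduction

Wiltzer et al. (2022) showed that the CDF $F(x,z)$ of the return from state $x$ satisfies the *distributional HJB equation*

$$\mathscr LF(x,z)-(r(x)+z\log\gamma)\,\partial_zF(x,z)=0,\tag{1}$$

where $\mathscr L$ generates the state process. They approximate its solution by a table with finitely many quantiles for each cell of a lattice. Their analysis assumes that return distributions are absolutely continuous and that $F$ is twice differentiable almost everywhere. Under these assumptions, Alhosh et al. (2025) prove that quantile approximations converge as tempered distributions.

This paper asks how much regularity (1) provides *before the reward is chosen*. The equation has no diffusion in $z$, so smoothness in $z$ must be transferred from the state through $r$. The usual tools for this, hypoellipticity (Hörmander, 1967) and velocity averaging (Golse et al., 1988), give constants that depend on the smoothness or nondegeneracy of $r$. In discrete time, guarantees for distributional RL are usually stated in Wasserstein distance (Bellemare et al., 2017; Rowland et al., 2024), and total variation guarantees assume random rewards with regular densities (Zhang et al., 2023). Ellipticity has been used to approximate value functions (Mou, 2026), but we know of no regularity estimate for return distributions that is uniform over all rewards.

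**A conservation law in the state.** The mean squared Hellinger gradient of the return distribution function is determined by the discount factor alone (Theorem 1). For smooth hypoelliptic systems, identities between information and volume contraction are known (Baxendale, 1989; Bedrossian et al., 2022), and the formal computation behind ours is of that kind. We prove that equality holds for every nonconstant bounded measurable reward.

**A hypoelliptic estimate in the return.** Our main result (Theorem 2) says that a return distribution can be rough at scale $h$ only if it concentrates mass at that scale. The proof draws its nondegeneracy from the discounting term $z\log\gamma$ instead of the reward. It uses the spectral averaging principle from the theory of random Schrödinger operators (Simon & Wolff, 1986; Combes & Hislop, 1994).

**Consequences for finite representations.** We find the exact long-horizon minimax error of linear state features (Theorem 3) and bound the total variation error of quantile tables (Corollary 2). We also determine when Kolmogorov distance controls total variation over all rewards (Theorem 4).

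## 2. Setting

### 2.1 Continuous-time reinforcement learning

We study policy evaluation in a continuing task on the torus $\mathcal X=\mathbb R^d/\mathbb Z^d$. Under the fixed policy, the state follows $dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t$.

**Assumption 1.** The coefficients $\mu,\sigma$ are smooth, and $\sigma\sigma^\top$ is everywhere positive definite.

We use the following standard consequences. There is a unique invariant probability measure $m$, and it has a smooth positive density. The law of $X_t$ tends to $m$ in total variation, uniformly in $X_0$. The generator $\mathscr L$ on $L^2(m)$ has the Sobolev space $H^2$ as its domain.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of complex $L^2(m)$, and $m(v)=\int v\,dm$. The Dirichlet form

$$\mathcal E(v)=\tfrac12\int|\sigma^\top\nabla v|^2\,dm$$

equals $-\operatorname{Re}\langle\mathscr Lv,v\rangle$ on $H^2$. It has eigenvalues $0=\lambda_0<\lambda_1\le\cdots$ with smooth real orthonormal eigenfunctions $e_0=1,e_1,\dots$. For some $\kappa<\infty$, the Poincaré and sector inequalities hold:

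$$\lambda_1\|v-m(v)\|^2\le\mathcal E(v),\qquad|\langle\mathscr Lv,w\rangle|\le\kappa\,\mathcal E(v)^{1/2}\mathcal E(w)^{1/2}.\tag{2}$$

We do not assume reversibility.

Let $\gamma\in(0,1)$ and $\beta=\log(1/\gamma)$. We equip $H^1$ and its dual with the norms

$$\|v\|_+^2=\|v\|^2+\beta^{-1}\mathcal E(v),\qquad\|g\|_-=\sup_{\|v\|_+=1}|\langle g,v\rangle|.$$

A *reward* is any bounded Borel function $r:\mathcal X\to\mathbb R$ that is not almost everywhere constant. The positive constants $C$ and $\alpha$ may change from line to line. They may depend on the diffusion and on $\gamma$, but **never on the reward**.

### 2.2 Distributional reinforcement learning

The return is $G=\int_0^\infty\gamma^tr(X_t)\,dt$, and $\eta(x)$ is its law when $X_0=x$. For real $\phi\in L^2(m)$, put

$$\eta_\phi=\int\phi(x)\,\eta(x)\,m(dx).$$

When $\phi$ is a probability density, this is the return distribution from the initial law $\phi\,m$. The *stationary return distribution* is $\bar\eta=\eta_1$, and $\varsigma$ denotes its standard deviation. The symbols $\mathsf P,\mathbf E$ without a subscript refer to $X_0\sim m$.

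We write $|\nu|_{TV}$ for the total mass of $|\nu|$, so that mutually singular probability measures are at distance $2$. Translation by $h$ is denoted by $\tau_h$, the $1$-Wasserstein distance by $W_1$, and the Kolmogorov distance (the supremum distance between CDFs) by $d_K$.

**Definition 1** (Collision Probability). Draw $X_0\sim m$, and let $G,G'$ be the returns of two conditionally independent rollouts from $X_0$. We set $\mathsf{col}(h)=\mathsf P(|G-G'|\le h)$.

Following Dabney et al. (2018), $\Pi_N\nu$ is the *quantile distribution* with mass $1/N$ at the $\frac{2i-1}{2N}$-quantile of $\nu$ for each $i\le N$. To turn particles into a density, we convolve with the uniform law $U_h$ on $[0,h]$.

## 3. Reward-Free Regularity

Proofs are given in Appendix A.

### 3.1 Regularity in the State

If $\eta(x)$ has density $f(x,\cdot)$, its Fisher information about the state is

$$\mathbf I(x)=4\int\big(\nabla_x\sqrt f\big)\big(\nabla_x\sqrt f\big)^\top dz.$$

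**Theorem 1** (Conservation of Fisher Information). *For every reward and every state $x$, the law $\eta(x)$ has a density. Moreover $\sqrt f\in L^2(\mathbb R;H^1)$, and*

$$\int\operatorname{Tr}\big(\sigma(x)^\top\mathbf I(x)\,\sigma(x)\big)\,m(dx)=2\log\frac1\gamma.$$

*Equivalently,*

$$\int\mathcal E\big(\sqrt{f(\cdot,z)}\big)\,dz=\frac\beta4.\tag{3}$$

A reward designer can therefore move the variation of $x\mapsto\eta(x)$ around the state space, but cannot change its total.

Suppose that $\eta(x)=\Phi(\vec s(x))$ for a smooth parametric family $\Phi$ with Fisher matrix $\mathbf I_\Phi$. Then $\mathbf I=(\mathsf J_x\vec s)^\top\mathbf I_\Phi\,(\mathsf J_x\vec s)$, where $\mathsf J_x$ is the Jacobian. This is the *statistical diffusivity* of Wiltzer et al. (2022), with the Hessian of relative entropy in place of the Hessian of the CDF. Measured in this way, statistical diffusivity has the same average for every exact smooth imputation strategy.

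### 3.2 Regularity in the Return

**Theorem 2** (Reward-Free Hypoellipticity). *For every reward, every real $\phi\in L^2(m)$ and every $h>0$,*

$$|\eta_\phi-\tau_h\eta_\phi|_{TV}\le C\,\|\phi\|\,\sqrt{\mathsf{col}(h)}.\tag{4}$$

*The constant depends only on $\kappa$ and $\min(1,\lambda_1/\beta)$. In particular, it stays bounded as $\gamma\to1$.*

Unimodal laws behave in a similar way, since their shift distance is twice the largest mass of an interval of length $h$. Discounted integrals of Lévy processes are unimodal (Yamazato, 1978), and (4) can be viewed as a substitute for that fact when rewards depend on a Markov state.

There is no such estimate in discrete time. With fair coin flips as rewards and $\gamma=1/3$, the return has a Cantor law. Its collision probability tends to zero with $h$. Its shift distance does not, because the law is singular.

The main tool is an averaging lemma that asks nothing of the reward.

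**Lemma 1** (Averaging by Discounting). *For every measurable $v:\mathbb R\to H^1$, every $\phi\in L^2(m)$ and every $\delta>0$,*

$$\Big(\int|\langle v(z),\phi\rangle|\,dz\Big)^2\le\pi\|\phi\|^2\int\Big(\delta\|v(z)\|_+^2+\delta^{-1}\|(z-r)v(z)\|_-^2\Big)dz.$$

The estimates in the two variables can be combined. Partition $\mathcal X$ into cubes of side $1/n$, and let $\eta^n(x)$ be the $m$-average of $\eta$ over the cube containing $x$.

**Corollary 1.** *For every reward, $n\ge1$ and $h>0$,*

$$\int|\eta(x)-\eta^n(x)|_{TV}\,dm\le\frac Cn,\tag{5}$$

$$\int|\eta(x)-\tau_h\eta(x)|_{TV}\,dm\le C\,\mathsf{col}(h)^{1/(d+2)}.\tag{6}$$

The reward enters these bounds only through the collision probability, which can be estimated from rollouts. It can also be bounded in advance.

**Definition 2** (Sparsity). With $r_0=r-m(r)$, the *sparsity* of a reward is

$$\Lambda=\sup_{\|v\|_+=1}\frac{\|r_0v\|_-}{\|r_0\|_-}\in[1,\infty).$$

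**Proposition 1.** *For every reward, $\varsigma>0$ and $\mathsf{col}(h)\le C(h/\varsigma)^{\alpha/\Lambda^2}$ for all $h>0$. If $d=1$, then $\Lambda\le C$.*

## 4. Finitely-Parametrized Return Distributions

### 4.1 State Features

Suppose that $N$ state features, one of them constant, must be fixed before the reward is known. Let $\mathcal V\subset L^2(m)$ be their real span. The squared Hellinger-type error of the best linear model of $\sqrt f$ is

$$\operatorname{err}(\mathcal V,r)=\int\operatorname{dist}\big(\sqrt{f(\cdot,z)},\mathcal V\big)^2\,dz.$$

**Theorem 3** (Minimax Features). *For $\mathcal V_N=\operatorname{span}(e_0,\dots,e_{N-1})$ and every reward, $\operatorname{err}(\mathcal V_N,r)\le\beta/(4\lambda_N)$. For each fixed $N\ge1$, as $\gamma\to1$,*

$$\inf_{\mathcal V}\sup_r\operatorname{err}(\mathcal V,r)=(1+o(1))\,\frac{\log(1/\gamma)}{4\lambda_N}.$$

The features $e_j$ are the continuous-state form of the proto-value functions of Mahadevan & Maggioni (2007). Here they are asymptotically optimal for entire return distributions, with no constraint on the size or smoothness of the reward.

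### 4.2 Quantile Tables

Any Wasserstein guarantee now yields a total variation guarantee after smoothing.

**Corollary 2.** *Let $\hat\eta$ be any return distribution function, and let $W=\int W_1(\eta(x),\hat\eta(x))\,dm$. For every $h>0$,*

$$\int|\eta(x)-\hat\eta(x)*U_h|_{TV}\,dm\le C\,\mathsf{col}(h)^{1/(d+2)}+\frac{2W}h.\tag{7}$$

*With $h=\varsigma N^{-1/4}$, the table with $n^d$ cells and $N$ quantiles per cell satisfies*

$$\int|\eta(x)-(\Pi_N\eta^n(x))*U_h|_{TV}\,dm\le C\big(n^{-1}+N^{-\alpha/\Lambda^2}\big).\tag{8}$$

When $d=1$, a table of size polynomial in $1/\varepsilon$ therefore achieves accuracy $\varepsilon$ for every reward.

Knowing $N$ quantiles determines a law to within $1/(2N)$ in Kolmogorov distance. The next result settles when accuracy of this kind is enough.

**Theorem 4** (A Dimension Dichotomy). *Let $\bar\eta,\bar\eta'$ be the stationary return distributions of rewards $r,r'$.*

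1. *If $d=1$, then $|\bar\eta-\bar\eta'|_{TV}\le C\,d_K(\bar\eta,\bar\eta')^\alpha$ for all $r,r'$.*
2. *If $d\ge2$, then for each $\varepsilon>0$ there are $r,r'$ with $d_K(\bar\eta,\bar\eta')\le\varepsilon$ and $|\bar\eta-\bar\eta'|_{TV}\ge2-\varepsilon$.*

Similar upgrades from weak to total variation distance are known for Gaussian polynomials of bounded degree (Nourdin & Poly, 2013). The construction for the second part uses many separated scales, as do lower bounds for monotone density estimation (Birgé, 1987).

## 5. A Sparse-Reward Demonstration

Consider a goal-reaching task whose reward is the indicator of a ball of radius $\delta$ around a fixed state. When $d\ge2$, the diffusion does not hit points, so the wait for the first reward diverges as $\delta\to0$. Discounting then spreads the return over an unbounded number of orders of magnitude. Sums of such rewards prove the second part of Theorem 4. A single one shows that the square root in (4) cannot be replaced by a higher power.

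**Proposition 2.** *Let $d\ge2$ and $p\in(0,1)$. In the goal-reaching task, let $h=h_\delta$ be a $p$-quantile of $\bar\eta$. Then $|\bar\eta-\tau_h\bar\eta|_{TV}\ge2p$, while $\limsup_{\delta\to0}\mathsf{col}(h)\le p^2$.*

## 6. Conclusion

Noise in the state and continuous discounting limit what reward design can do to a return distribution. Its total Fisher information about the state is fixed, and its roughness in the return is controlled by its concentration. These facts give approximation guarantees for features, lattices and quantiles without smoothness assumptions on the reward.

Our results concern representation error in continuing tasks with nondegenerate noise, and we have not optimized the exponents in (6) and (8). Terminating tasks, degenerate noise and the dynamics of learning algorithms remain open.

## A. Proofs

### A.1 The Weak Equation and Its Entropy Balance

We first derive a form of (1) that needs no regularity assumption. Write $G_t=\int_0^\infty\gamma^sr(X_{t+s})\,ds$.

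**Lemma 2.** *If $g\in C^1(\mathbb R;\mathbb C)$, then $v(x)=\mathbf E_xg(G)$ lies in $H^2$, and*

$$\mathscr Lv(x)=\mathbf E_x[(\beta G-r(x))\,g'(G)].$$

*Proof.* The path $t\mapsto G_t$ is bounded and Lipschitz, with derivative $\beta G_t-r(X_t)$ almost everywhere. Let $b(x)$ be the claimed value of $\mathscr Lv(x)$, which is bounded. The chain rule and the Markov property give $P_tv-v=\int_0^tP_sb\,ds$, where $P_t$ is the transition semigroup. This semigroup is strongly continuous on $L^2(m)$, so $(P_tv-v)/t\to b$ there. ∎

Next we add noise to the return. Let $Z$ be an independent standard normal variable, and let $\varphi_s$ be the density of $sZ$. Put

$$f_s(x,z)=\mathbf E_x\varphi_s(z-G),\qquad J_s(x)=s^2\int\frac{(\partial_zf_s)^2}{f_s}\,dz.$$

**Lemma 3.** *For every $s>0$,*

$$4\int\mathcal E\big(\sqrt{f_s(\cdot,z)}\big)\,dz=\beta\,(1-m(J_s))\le\beta.\tag{9}$$

*Consequently, (5) holds.*

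*Proof.* Since $\mathbf E_x[G\varphi_s(z-G)]=zf_s+s^2\partial_zf_s$, Lemma 2 gives

$$\mathscr Lf_s=-\partial_z\big[(\beta z-r)f_s+\beta s^2\partial_zf_s\big].$$

The return is bounded. Hence, uniformly in $x$, the function $f_s$ and its $z$-derivatives have Gaussian tails, and $|\log f_s|=O(1+z^2)$. Integration by parts yields

$$\int\log f_s\;\mathscr Lf_s\,dz=-\beta+\beta J_s(x).$$

For fixed $z$, the function $v=f_s(\cdot,z)\in H^2$ lies between two positive constants. Invariance gives $\int\mathscr L(v\log v-v)\,dm=0$, first for smooth $v$ and then by mollification. By the chain rule, this says $\int\log v\;\mathscr Lv\,dm=-4\mathcal E(\sqrt v)$. Fubini's theorem now gives (9).

For (5), use the Poincaré inequality on the cubes $K$ of the partition:

$$\sum_K\frac1{m(K)}\int_K\int_K|v(x)-v(y)|^2\,m(dx)\,m(dy)\le Cn^{-2}\mathcal E(v).$$

Apply it to $v=\sqrt{f_s(\cdot,z)}$ and integrate in $z$. Probability densities satisfy $\|p-q\|_{L^1}\le2\|\sqrt p-\sqrt q\|_{L^2}$, so (9) and Jensen's inequality give

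$$\int|(\eta(x)-\eta^n(x))*\varphi_s|_{TV}\,dm\le C/n.$$

Let $s\to0$, using lower semicontinuity of total variation and Fatou's lemma. ∎

### A.2 Proofs of Lemma 1, Proposition 1 and Theorem 2

*Proof of Lemma 1.* Let $(\cdot,\cdot)_+$ be the inner product of $H^1$. For complex $z$, define a bounded operator $T_z$ on $H^1$ by $(T_zv,w)_+=\langle(z-r)v,w\rangle$. For real $z$ it is self-adjoint, and $\|T_zv\|_+=\|(z-r)v\|_-$. Let $p\in H^1$ satisfy $(v,p)_+=\langle v,\phi\rangle$ for all $v$.

We have

$$\operatorname{Im}((T_z+i\delta)v,v)_+=(\operatorname{Im}z)\|v\|^2+\delta\|v\|_+^2.$$

By Lax-Milgram, $T_z+i\delta$ is invertible when $\operatorname{Im}z>-\delta$. Set $y_z=(T_z+i\delta)^{-1}p$ and $M(z)=-\langle y_z,\phi\rangle$. Then $M$ is holomorphic in that region, and

$$(\operatorname{Im}z)\|y_z\|^2+\delta\|y_z\|_+^2=\operatorname{Im}M(z)\le\|y_z\|\,\|\phi\|.$$

For $t>0$, this gives $\|y_{it}\|\le\|\phi\|/t$, and hence $\operatorname{Im}M(it)\le\|\phi\|^2/t$.

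A nonnegative harmonic function on the closed upper half-plane dominates the Poisson integral of its boundary values. Therefore

$$\int_{\mathbb R}\frac{t^2}{z^2+t^2}\operatorname{Im}M(z)\,dz\le\pi\|\phi\|^2.$$

Letting $t\to\infty$ gives the spectral averaging bound $\delta\int_{\mathbb R}\|y_z\|_+^2\,dz\le\pi\|\phi\|^2$.

Finally, for real $z$,

$$|\langle v,\phi\rangle|=|((T_z-i\delta)v,y_z)_+|\le\big(\|(z-r)v\|_-^2+\delta^2\|v\|_+^2\big)^{1/2}\|y_z\|_+.$$

Take $v=v(z)$, integrate, and apply Cauchy-Schwarz. ∎

For the rest of §A.2, we replace $(\mathscr L,r,\beta)$ by $(\mathscr L/\beta,r/\beta,1)$. This change of time preserves $\eta$, $\kappa$, $\Lambda$ and the norms $\|\cdot\|_\pm$. Except in the statement about $d=1$, all constants depend only on $\kappa$ and the original $\min(1,\lambda_1/\beta)$.

**The equation in frequency.** Let $u(\xi)$ be the function $x\mapsto\mathbf E_xe^{i\xi G}$, and let $A(\xi)=\|u(\xi)\|$. By Lemma 2, $u$ is continuously differentiable in $L^2(m)$ and continuous in $H^2$. For $\xi>0$,

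$$u'-iru=\xi^{-1}\mathscr Lu,\qquad\frac d{d\xi}A(\xi)^2=-\frac2\xi\,\mathcal E(u(\xi)).\tag{10}$$

Thus $A$ is even, and it is nonincreasing on $[0,\infty)$.

Fix a smooth even function $\chi_0$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\chi(\zeta)=(\chi_0(\zeta/2)-\chi_0(\zeta))\mathbf 1_{\zeta>0}$, which is supported in $[1,4]$. For $\xi>0$ and a path $w$ as regular as $u$, define

$$v(z)=\frac1{2\pi}\int\chi(\zeta/\xi)\,w(\zeta)\,e^{-i\zeta z}\,d\zeta,\tag{11}$$

$$D_\xi(w)^2=\frac1\xi\int_\xi^{4\xi}\Big(\|w\|_+^2+\xi^2\|w'-irw\|_-^2\Big)d\zeta.$$

Integration by parts shows that $i(z-r)v(z)$ is the inverse Fourier transform of $\chi(\zeta/\xi)(w'-irw)+\xi^{-1}\chi'(\zeta/\xi)w$. Plancherel's theorem in $H^1$ and in its dual gives

$$\int\Big(\xi^{-1}\|v\|_+^2+\xi\|(z-r)v\|_-^2\Big)dz\le C\,D_\xi(w)^2.\tag{12}$$

Lemma 1 with $\delta=1/\xi$ then gives

$$\int|\langle v(z),\phi\rangle|\,dz\le C\|\phi\|\,D_\xi(w).\tag{13}$$

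By (2) and (10), we also have $D_\xi(u)\le CA(\xi)$.

Call $\xi>0$ *$\varepsilon$-slow* if $A(4\xi)^2>(1-\varepsilon)A(\xi)^2$. Slow dissipation forces an approximate eigenfunction with small energy. This idea is familiar from relaxation enhancement (Constantin et al., 2008).

**Lemma 4.** *There is a constant $\varepsilon_0\in(0,\frac12]$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and $\xi$ is $\varepsilon$-slow, then there are $z_0\in\mathbb R$ and $v_0\in H^1$ with*

$$\|v_0\|=1,\quad|m(v_0)|\ge\tfrac12,\quad\mathcal E(v_0)\le C\varepsilon,\quad\|(r-z_0)v_0\|_-\le C/\xi.$$

*Proof.* Take $w=u$ in (11). Plancherel's theorem, slowness and (10) give

$$\int\|v\|^2dz\ge\xi A(\xi)^2/C,\qquad\int\mathcal E(v)\,dz\le C\varepsilon\,\xi A(\xi)^2.$$

Together with (12), these imply

$$\int\Big(\varepsilon^{-1}\mathcal E(v)+\xi^2\|(z-r)v\|_-^2\Big)dz\le C\int\|v\|^2dz.$$

The integrands must satisfy the same inequality at some $z_0$ with $v(z_0)\ne0$. Set $v_0=v(z_0)/\|v(z_0)\|$. By (2), $|m(v_0)|^2\ge1-C\varepsilon$, which is at least $\frac14$ when $\varepsilon_0$ is small. ∎

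We will also use the Fejér function $k(z)=\int_{-1}^1(1-|\omega|)e^{i\omega z}d\omega$. It satisfies $0\le k(z)\le C/(1+z^2)$, and $k\ge\frac12$ on $[-1,1]$. Moreover,

$$\mathbf E\,k\Big(\frac{G-G'}h\Big)=\int_{-1}^1(1-|\omega|)\,A(\omega/h)^2\,d\omega.\tag{14}$$

*Proof of Proposition 1.* Shift and scale the reward so that $m(r)=0$ and $\|r\|_-=1$. Let $V(x)=\mathbf E_xG$. Lemma 2 with $g(z)=z$ gives $\|V\|_+^2=\langle r,V\rangle$, so $\|V\|_+\le1$. With $g(z)=z^2$, integration against $m$ gives $\mathbf EG^2=\langle r,V\rangle$. Hence $\varsigma\le1$.

Suppose that $\xi$ is $\varepsilon$-slow with $\varepsilon\le\varepsilon_0$, and take $z_0,v_0$ from Lemma 4. Since $\|v_0-m(v_0)\|_+\le C\sqrt\varepsilon$,

$$\|m(v_0)\,r-z_0v_0\|_-\le\theta:=C\big(\xi^{-1}+\Lambda\sqrt\varepsilon\big).$$

Pairing with the constant function $1$ gives $|z_0|\le2\theta$. The triangle inequality then gives $\frac12\le|m(v_0)|\le3\theta$.

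It follows that, for a large constant $C_1$ and $\varepsilon=1/(C_1\Lambda^2)$, no $\xi\ge C_1$ is $\varepsilon$-slow. Iteration gives $A(\xi)^2\le C\xi^{-\varepsilon/2}$ for all $\xi>0$. By (14), $\mathsf{col}(h)\le Ch^{\varepsilon/2}$. This tends to zero with $h$, so $\varsigma>0$, and the stated bound follows from $\varsigma\le1$.

If $d=1$, then $H^1$ is an algebra. Therefore $|\langle rv,w\rangle|\le\|\bar vw\|_+\le C\|v\|_+\|w\|_+$, which gives $\Lambda\le C$. ∎

For sparse rewards, $A$ can decay arbitrarily slowly, so the bounds $D_\xi(u)\le CA(\xi)$ cannot be summed uniformly over dyadic frequencies. However, increments of $u$ decay at a uniform rate once the return is suitably centered. Put $a=A(1)$ and $w_\omega(\xi)=u(\xi+\omega)-u(\xi)$.

**Lemma 5.** *Fix an integer $J\ge1$. After a suitable constant is subtracted from $r$,*

$$D_\xi(w_\omega)\le Ca\,\xi^{-\alpha}\qquad\text{for all }|\omega|\le1\text{ and }2\le\xi\le4^J.$$

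*The constants $C$ and $\alpha$ do not depend on $J$.*

*Proof.* Subtracting a constant from $r$ translates $G$ and leaves $A$ unchanged. Write $w=w_\omega$.

*Step 1: an energy inequality.* By (10), for $\xi\ge2$,

$$w'-irw=\frac1\xi\mathscr Lw-\frac{\omega}{\xi(\xi+\omega)}\mathscr Lu(\xi+\omega).\tag{15}$$

Also by (10), $\int_2^\infty\mathcal E(u(\xi+t))\,d\xi/\xi\le a^2$ for every $|t|\le1$. Pair (15) with $w$, and use (2) and Young's inequality, to get

$$\frac d{d\xi}\|w\|^2\le-\frac1\xi\mathcal E(w)+\frac C{\xi^3}\mathcal E(u(\xi+\omega)).\tag{16}$$

Integrating from $\xi\ge2$ gives

$$\sup_{\zeta\ge\xi}\|w(\zeta)\|^2+\int_\xi^\infty\mathcal E(w)\frac{d\zeta}\zeta\le C\big(\|w(\xi)\|^2+a^2\xi^{-2}\big).\tag{17}$$

By (15) and (17), $D_\xi(w)\le C(\|w(\xi)\|+a/\xi)$. It therefore suffices to bound $\|w(\xi)\|$.

*Step 2: above the last slow frequency.* Let $\xi_0$ be the largest $\varepsilon_0$-slow number among $1,4,\dots,4^J$, or $\xi_0=1$ if there is none. Iterating over the larger powers of $4$ gives $A(\xi)\le Ca(\xi_0/\xi)^\alpha$ on $[1,4^J]$. Hence

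$$\|w(\xi)\|\le2A(\xi/2)\le Ca\,(\xi_0/\xi)^\alpha\qquad(2\le\xi\le4^J).\tag{18}$$

This finishes the proof if $\xi_0=1$.

*Step 3: below the last slow frequency.* Suppose that $\xi_0\ge4$. Apply Lemma 4 at $\xi_0$ and subtract $z_0$ from $r$, so that $\|rv_0\|_-\le C/\xi_0$. For $1\le\zeta\le\xi_0+1$, equations (2) and (10) give

$$\Big|\frac d{d\zeta}\langle u,v_0\rangle\Big|\le\frac{|\langle\mathscr Lu,v_0\rangle|}\zeta+|\langle u,rv_0\rangle|\le\frac C\zeta\|u(\zeta)\|_+.$$

Thus, for $2\le\xi\le\xi_0$,

$$|\langle w(\xi),v_0\rangle|^2\le C\xi^{-2}\int_{-1}^1\|u(\xi+t)\|_+^2\,dt.$$

Since $\frac12|m(w)|\le|\langle w,v_0\rangle|+\|w-m(w)\|$, the Poincaré inequality gives

$$\mathcal E(w)\ge2\alpha\|w\|^2-|\langle w,v_0\rangle|^2$$

for a sufficiently small $\alpha\le\frac12$. Substitution in (16) yields, on $[2,\xi_0]$,

$$\frac d{d\xi}\big(\xi^{2\alpha}\|w\|^2\big)\le\frac C{\xi^2}\Big(\mathcal E(u(\xi+\omega))+\int_{-1}^1\|u(\xi+t)\|_+^2\,dt\Big).$$

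The integral of the right side over $[2,\infty)$ is at most $Ca^2$, and $\|w(2)\|\le2a$. Therefore $\|w(\xi)\|\le Ca\,\xi^{-\alpha}$ on $[2,\xi_0]$.

*Step 4: combining the bounds.* For $\xi_0\le\xi\le4^J$, Step 3 and (17) give $\|w(\xi)\|\le Ca\,\xi_0^{-\alpha}$. We may use the same $\alpha$ here as in (18) by decreasing the larger one. The geometric mean of the two bounds is $Ca\,\xi^{-\alpha/2}$. ∎

*Proof of Theorem 2.* Dividing the reward by $h$ reduces the claim to $h=1$. Put $q=\mathsf{col}(1)^{1/2}$ and $p_j(x)=\eta(x)([j,j+1))$, so that $\int\sum_jp_j^2\,dm\le q^2$. By the decay of $k$ and Cauchy-Schwarz, both $(\mathbf E_xk(G))^2$ and $\mathbf E_xk(G-G')$ are at most $C\sum_jp_j(x)^2$. Using (14) and the monotonicity of $A$, we obtain

$$|k\,\eta_\phi|_{TV}\le C\|\phi\|q,\qquad a^2\le\int_0^1A^2\,d\xi\le Cq^2.\tag{19}$$

Let $S_j$ be the Fourier multiplier $\chi_0(\xi/2^j)$, and let $\Delta_j=S_{j+1}-S_j$. The convolution kernel of $S_j$ has $L^1$ norm at most $C$, and its derivative has $L^1$ norm at most $C2^j$. Also, $\Delta_j=S_{j+2}\Delta_j$.

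*Low frequencies.* The positive-frequency part of $\Delta_j\eta_\phi$ is $\langle v(z),\phi\rangle$, where $v$ is given by (11) with $w=u$ and $\xi=2^j$. The negative-frequency part is its conjugate. So (13) gives $|\Delta_j\eta_\phi|_{TV}\le C\|\phi\|A(2^j)$. Since $(1-\tau_1)S_j\eta_\phi\to0$ in total variation as $j\to-\infty$,

$$|(1-\tau_1)S_1\eta_\phi|_{TV}\le C\|\phi\|\sum_{j\le0}2^jA(2^j)\le C\|\phi\|\int_0^1A\,d\xi\le C\|\phi\|q.$$

*High frequencies.* Fix $J$. Neither $q$ nor $|(S_{2J+1}-S_1)\eta_\phi|_{TV}$ changes when $G$ is translated, so we may center the reward as in Lemma 5. Write

$$\eta_\phi=k\,\eta_\phi-\int_{-1}^1(1-|\omega|)\,\nu_\omega\,d\omega,\qquad\nu_\omega(dz)=(e^{i\omega z}-1)\,\eta_\phi(dz).$$

The Fourier transform of $\nu_\omega$ is $\langle w_\omega(\xi),\phi\rangle$, and $w_\omega(-\xi)=\overline{w_{-\omega}(\xi)}$. By (13) and Lemma 5,

$$|\Delta_j\nu_\omega|_{TV}\le C\|\phi\|\,a\,2^{-\alpha j}\qquad(1\le j\le2J).$$

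Summing over $j$ and using (19) gives $|(S_{2J+1}-S_1)\eta_\phi|_{TV}\le C\|\phi\|q$.

The two estimates together give $|(1-\tau_1)S_{2J+1}\eta_\phi|_{TV}\le C\|\phi\|q$ for every $J$. Let $J\to\infty$ and use lower semicontinuity of total variation. ∎

### A.3 Proofs of Corollary 1 and Theorem 1

*Proof of Corollary 1.* Lemma 3 gives (5). Apply Theorem 2 with $\phi=\mathbf 1_K$ for each cube $K$. Since $\sum_Km(K)^{1/2}\le n^{d/2}$, the left side of (6) is at most

$$C/n+Cn^{d/2}\,\mathsf{col}(h)^{1/2}.$$

Take $n=\lceil\mathsf{col}(h)^{-1/(d+2)}\rceil$. ∎

Averaging (6) over shifts in $[0,h]$ gives

$$\int|\eta(x)-\eta(x)*U_h|_{TV}\,dm\le C\,\mathsf{col}(h)^{1/(d+2)}.\tag{20}$$

*Proof of Theorem 1.* By Proposition 1, the right side of (20) tends to zero with $h$. Hence $\eta(x)$ has no singular part for $m$-almost every $x$.

Now start from an arbitrary $x$. Conditionally on the path up to time $1$, the law of $G$ is an invertible affine image of $\eta(X_1)$. The law of $X_1$ is absolutely continuous with respect to $m$, so $\eta(x)$ has a density. We choose a jointly measurable version $f$.

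As $s\to0$, we have $f_s\to f$ in $L^1(m\otimes dz)$, and so $\sqrt{f_s}\to\sqrt f$ in $L^2(m\otimes dz)$. By (9) and weak lower semicontinuity, $\sqrt f\in L^2(\mathbb R;H^1)$ and

$$\int\mathcal E(\sqrt f)\,dz\le\liminf_{s\to0}\int\mathcal E(\sqrt{f_s})\,dz\le\beta/4.$$

Conversely, $\nabla_xf_s=\varphi_s*(2\sqrt f\,\nabla_x\sqrt f)$, where the convolution is in $z$. Cauchy-Schwarz gives $|\sigma^\top\nabla_x\sqrt{f_s}|^2\le\varphi_s*|\sigma^\top\nabla_x\sqrt f|^2$. By (9),

$$\int\mathcal E(\sqrt f)\,dz\ge\frac\beta4\,(1-m(J_s)).$$

It remains to show that $m(J_s)\to0$. This is a known property of absolutely continuous laws (Wu & Verdú, 2011), and we include the short proof. Let $Y_s=\mathbf E_x[Z\mid G+sZ]$, which equals $-s\,(\partial_z\log f_s)(x,G+sZ)$. Then $J_s(x)=\mathbf E_xY_s^2\le1$ and $\mathbf E_xY_s^4\le3$. Moreover,

$$\mathbf E_x|Y_s|=s\|\partial_zf_s(x,\cdot)\|_{L^1}\le\mathbf E\big[|Z|\,\|f(x,\cdot-sZ)-f(x,\cdot)\|_{L^1}\big]\to0.$$

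Hölder's inequality gives $J_s(x)\to0$, and dominated convergence proves (3). The trace formula is (3) multiplied by $8$. ∎

### A.4 Proofs of Results in §4 and §5

*Proof of Theorem 3.* The upper bound follows from (3) and $\operatorname{dist}(v,\mathcal V_N)^2\le\mathcal E(v)/\lambda_N$.

In the lower bound, constants may depend on $N$ but not on $\gamma$ or $\mathcal V$. Given $\mathcal V$, choose a real unit vector $\psi\in\operatorname{span}(e_0,\dots,e_N)$ orthogonal to it. Then $m(\psi)=0$ and $\lambda_1\le\mathcal E(\psi)\le\lambda_N$, and both $\psi$ and $\nabla\psi$ are bounded by $C$.

Take $r=\beta\psi-\mathscr L\psi$. It is nonconstant because $\langle r,\psi\rangle>0$. By Itô's formula,

$$G=\psi(X_0)+\int_0^\infty\gamma^t\,\nabla\psi(X_t)^\top\sigma(X_t)\,dB_t.$$

Let $b=(1+\mathcal E(\psi)/\beta)^{-1/2}$. Then $\mathbf E(bG)^2=1$ and $\mathbf E[\psi(X_0)G]=1$. The stochastic integral has quadratic variation at most $C/\beta$, so $\mathbf E(bG)^4\le C$.

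Write $\sqrt f=g_0+g_1$, where $g_0(z)=m(\sqrt{f(\cdot,z)})$. Then $g_0^2+m(g_1^2)$ is the density of $\bar\eta$. By (2) and (3), $\iint g_1^2\,dm\,dz\le\beta/(4\lambda_1)$. Expanding $f=(g_0+g_1)^2$ gives

$$b=\iint bz\,\psi f\,dm\,dz=2\int bz\,g_0\,\langle\sqrt f,\psi\rangle\,dz+\iint bz\,\psi\,g_1^2\,dm\,dz.$$

The first term is at most $2\operatorname{err}(\mathcal V,r)^{1/2}$, by Cauchy-Schwarz and $\psi\perp\mathcal V$. By Hölder's inequality, the second is at most

$$C\big(\mathbf E(bG)^4\big)^{1/4}\Big(\iint g_1^2\,dm\,dz\Big)^{3/4}\le C\beta^{3/4}.$$

Therefore $2\operatorname{err}(\mathcal V,r)^{1/2}\ge\sqrt{\beta/(\beta+\lambda_N)}-C\beta^{3/4}$, which proves the claim. ∎

*Proof of Corollary 2.* If $\nu$ has CDF $F$, then $\nu*U_h$ has density $(F(z)-F(z-h))/h$. Hence

$$|(\nu-\nu')*U_h|_{TV}\le2W_1(\nu,\nu')/h.$$

Together with (20), this gives (7).

The CDF of $\Pi_N\nu$ is $F$ rounded to a nearest multiple of $1/N$. The two CDFs therefore differ by at most $\min(F,1-F,1/(2N))$. Chebyshev's inequality gives $W_1(\nu,\Pi_N\nu)\le C\sqrt{\operatorname{Var}(\nu)/N}$. The variances of $\eta^n(x)$ average to at most $\varsigma^2$. By convexity, (20) also holds with $\eta^n$ in place of $\eta$. For $h=\varsigma N^{-1/4}$, Proposition 1 now gives

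$$\int|\eta^n(x)-(\Pi_N\eta^n(x))*U_h|_{TV}\,dm\le CN^{-\alpha/\Lambda^2}.\tag{21}$$

Adding (5) proves (8). ∎

*Proof of Theorem 4, part 1.* Apply (21) with $n=1$ and $\Lambda\le C$. It shows that $\bar\eta$ and $\bar\eta'$ are within $CN^{-\alpha}$ of step densities $p$ and $p'$, each with at most $2N$ jumps. The set $S=\{p>p'\}$ is a union of at most $4N$ intervals, so $|\bar\eta(S)-\bar\eta'(S)|\le8Nd_K$. Since $\|p-p'\|_{L^1}=2\int_S(p-p')$,

$$|\bar\eta-\bar\eta'|_{TV}\le CN^{-\alpha}+16Nd_K.$$

If $d_K>0$, take $N=\lceil d_K^{-1/2}\rceil$. If $d_K=0$, the laws coincide. ∎

For the remaining proofs, let $d\ge2$, and let $G^\delta$ be the return of the goal-reaching task. It is nonnegative and has a density, so it is positive almost surely. Points are polar for smooth nondegenerate diffusions when $d\ge2$. By continuity of paths, the probability of meeting the ball before a fixed time $t$ tends to zero with $\delta$. Hence

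$$\mathsf P(G^\delta=\gamma^tG^\delta_t)\to1\qquad(\delta\to0).\tag{22}$$

We record two consequences.

**(a)** For every $\ell>0$, $\sup_y\mathsf P(\log G^\delta\in[y,y+\ell))\to0$. Indeed, fix an integer $M$. By (22) and stationarity, the $M$ disjoint intervals $[y+j\ell,y+(j+1)\ell)$ with $0\le j<M$ have equal probabilities up to $o(1)$, uniformly in $y$. The upper limit is therefore at most $1/M$.

**(b)** For every fixed event $E$, $\sup_y|\mathsf P(E,\,G^\delta>y)-\mathsf P(E)\mathsf P(G^\delta>y)|\to0$. To see this, approximate $E$ by an event depending on a finite time interval. By uniform ergodicity, the path after a large time $t$ is almost independent of that event. Now apply (22).

*Proof of Proposition 2.* The interval $(0,h]$ has mass $p$ under $\bar\eta$ and mass $0$ under $\tau_h\bar\eta$. This gives the first claim.

For large $t$, the states of the two rollouts at time $t$ have a joint law close to $m\otimes m$. By (22), scaling by $\gamma^t$ changes $\bar\eta$ by $o(1)$ in total variation. Applying (22) to both rollouts, and letting first $\delta\to0$ and then $t\to\infty$, we get

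$$|\operatorname{Law}(G,G')-\bar\eta\otimes\bar\eta|_{TV}\to0.$$

If $|G-G'|\le h$, then either both returns are at most $2h$, or $|\log G-\log G'|\le\log2$. By (a), the probabilities of these events tend to $p^2$ and $0$, respectively. ∎

*Proof of Theorem 4, part 2.* Fix $p\in(0,1)$, an integer $M$ with $(1-p)^M\le p$, and $\theta>0$. We construct rewards $r_1,\dots,r_{2M}$, with returns $Y_1,\dots,Y_{2M}$ along a common stationary path, and increasing thresholds $y_1,\dots,y_{2M+1}$. Start with $y_1=2M+1$.

Given $y_j$, let $r_j$ be a goal-reaching reward, scaled so that $E_j=\{Y_j>1\}$ has probability $p$. By (a) and (b), its radius can be chosen so small that

$$\mathsf P(1<Y_j<y_j)\le\theta,\qquad|\mathsf P(E\cap E_j)-p\,\mathsf P(E)|\le\theta$$

for every event $E$ in the finite algebra generated by $E_1,\dots,E_{j-1}$. Then choose

$$y_{j+1}>y_j+2M+\|Y_1+\dots+Y_j\|_\infty.$$

Let $S$ be the set of even indices or the set of odd indices. The reward $\sum_{j\in S}r_j$ has return $Y_S=\sum_{j\in S}Y_j$. Outside an event of probability $2M\theta$, we have $Y_S\in[y_j,y_{j+1})$ when $j$ is the largest index in $S$ for which $E_j$ occurs. If there is no such index, then $Y_S<y_1$. Therefore, as $\theta\to0$,

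$$\mathsf P(Y_S<y_j)=(1-p)^{|S\cap[j,2M]|}+o(1)\qquad(1\le j\le2M+1).$$

The exponent changes by at most one when we exchange the two choices of $S$, and also when we increase $j$ by one. Below $y_1$, both CDFs are at most $p+o(1)$. So the two stationary return distributions satisfy $d_K\le2p+o(1)$.

On the other hand, the union of the intervals $[y_j,y_{j+1})$ over even $j$ has mass at least $1-p-o(1)$ under one law and $o(1)$ under the other. Their total variation distance is thus at least $2-2p-o(1)$. Choose $p<\varepsilon/2$, and then choose $\theta$ small enough. ∎
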